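\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\jb}[1]{\langle #1\rangle}

\begin{document}

\title[Optimal remainders in the lifting inequality]{Nonlocal Fisher information: optimal remainders in the lifting inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

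\begin{abstract}
Merz and Zacher proved the lifting inequality $i_{k\oplus k}(F)\ge 2i_k(f)$ for the nonlocal Fisher information of a positive symmetric density $F$ with marginal $f$. Under their assumptions, we add to the right-hand side an explicit nonnegative multiple of the mutual information of $F$. The constant is optimal on separable spaces under an integrability condition of L\'evy type. For a prescribed marginal, the best constant agrees up to a universal factor with a modified logarithmic Sobolev constant. For the fractional Laplacian on $\R^d$, where the uniform constant vanishes, we find the exact order of the stability estimate under a bound on one moment of arbitrary positive order.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Lifting the nonlocal Fisher information}\label{setting}
Following Guillen and Silvestre \cite{GS}, a functional $J$ of densities in two variables is called a \emph{lifting} of a functional $j$ if $J(f\otimes f)=2j(f)$ and if $J(F)\ge 2j(f)$ for every symmetric $F$ with marginal $f$. Entropy and the classical Fisher information have natural liftings, the latter by Carlen's superadditivity theorem \cite{Car}. This structure reduces the decay of Fisher information for the homogeneous Landau and Boltzmann equations to a linear problem.

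Merz and Zacher \cite{MZ} obtained a large family of nonlocal examples, and we work in their setting. Thus $(M,\mathsf d)$ is a metric space with $\mathcal B(M\times M)=\mathcal B(M)\otimes\mathcal B(M)$, $\mu$ is a $\sigma$-finite Borel measure, and $k$ is a countable sum of finite kernels on $M$ such that each $k(x,\cdot)$ is $\sigma$-finite. No reversibility is assumed. By a \emph{density} we mean a probability density with values in $(0,\infty)$. For a density $f$, let $\cS(f)$ be the set of symmetric densities $F$ on $M\times M$ with $\int F(\cdot,y)\dd\mu(y)=f$. Put
\[
\Phi(a,b)=a\log\frac ab-a+b,\qquad a,b>0.
\]
The nonlocal Fisher information and its counterpart in two variables are
\begin{align*}
i_k(f)&=\int_M\int_M\Phi\big(f(x),f(z)\big)\,k(x,\mathrm dz)\dd\mu(x),\\
i_{k\oplus k}(F)&=\int_M i_k\big(F(\cdot,y)\big)\dd\mu(y)+\int_M i_k\big(F(x,\cdot)\big)\dd\mu(x).
\end{align*}
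In the notation of \cite{MZ}, the inner integral in the first line is $f\,\Psi^k_\Upsilon(\log f)$. The main theorem of that paper, \cite[Theorem 2.1]{MZ}, says that $i_{k\oplus k}$ is a lifting of $i_k$. Its substance is the inequality
\begin{equation}\label{MZ}
i_{k\oplus k}(F)\ge 2\,i_k(f),\qquad F\in\cS(f).
\end{equation}
For the fractional Laplacian this goes back to Salem \cite{Sal}; see also Rougerie \cite{Rou}.

\subsection{Remainder terms}
We ask how far the gap in \eqref{MZ} controls the \emph{mutual information}
\[
\cH(F)=\int_{M\times M}F\log\frac{F}{f\otimes f}\dd(\mu\otimes\mu).
\]
This is the natural quantity to compare with, because it is the gap in the lifting inequality for entropy.

Three lines of earlier work bear on the question. For diffusions, the gap is a mutual Fisher information in the sense of Wibisono and Jog \cite{WJ}, and it dominates $\cH$ if the marginal satisfies a logarithmic Sobolev inequality; see Liang, Mitra and Wibisono \cite{LMW}. For finite Markov chains, Hilder, van Meurs and Sharma \cite{HMS} introduced the corresponding inequality with respect to an arbitrary positive reference measure, and gave lower bounds for its constant.

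Secondly, the contraction coefficients of a stochastic matrix for relative entropy and for the $\chi^2$-divergence coincide, by Choi, Ruskai and Seneta \cite{CRS}. They are determined by two-point inputs, by Ordentlich and Polyanskiy \cite{OP}; the two-point case is computed in \cite[Appendix B]{PW}. We borrow both ideas. On a finite space, our first theorem is an infinitesimal counterpart of these facts.

Thirdly, Poincar\'e and logarithmic Sobolev inequalities for weighted fractional energies were studied by Mouhot, Russ and Sire \cite{MRS}, Wang and Wang \cite{WW}, and Chen and Wang \cite{CW}. Their criteria involve pointwise conditions on the density, whereas we shall assume only a moment bound.

\subsection{Main results}
Theorem \ref{thm1} strengthens \eqref{MZ}, with no additional assumption, to
\begin{equation}\label{main}
i_{k\oplus k}(F)\ge 2\,i_k(f)+2\,\kappa(k)\,\cH(F),\qquad F\in\cS(f).
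\end{equation}
The constant $\kappa(k)\ge0$ does not depend on $f$ and is given by an explicit formula in the jump rates. It is the best possible one if $M$ is separable and $k$ satisfies the integrability condition (L) of Section \ref{sec3}, which allows singular kernels. For instance, $\kappa=n+2$ for the complete graph on $n$ vertices with unit rates, and $\kappa=1$ for the half-Laplacian on the unit circle.

Theorem \ref{thm2} concerns a prescribed marginal $f$. It shows that the best constant which can replace $\kappa(k)$ lies between $\rho_k(f)$ and $10^4\rho_k(f)$, where $\rho_k(f)$ is the modified logarithmic Sobolev constant of $f\mu$. The lower bound is the argument known from diffusions. The new part is the converse, which uses symmetric densities only.

For the fractional Laplacian $(-\Delta)^s$ on $\R^d$, $0<s<1$, scaling forces $\kappa=0$. Theorem \ref{thm3} provides the substitute. Fix $q>0$, and consider all $F\in\cS(f)$ such that $f$ has finite fractional Fisher information, $\int|x|^qf\le1$, and the gap in \eqref{MZ} is at most $2\delta$. For $\delta\le1$, the supremum of $\cH(F)$ has the exact order
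\[
\delta\quad\text{if }q>d+2s,\qquad\qquad
\delta^{1/\theta}\log\frac e\delta\quad\text{if }q\le d+2s,
\]
where $\theta=\frac{d}{d+2s}+\frac{2s}q$. For $\delta\ge1$ it equals $\frac d{2s}\log\delta+O(1)$.

Section \ref{sec2} contains a formula for the gap and two families of test densities. The three theorems are proved in Sections \ref{sec3}, \ref{sec4} and \ref{sec5}, except for the optimality of $\kappa(k)$, which is deferred to the appendix. In Section \ref{sec6} we observe that a classical argument settles the question on Markov triples left open in \cite[Section 3]{MZ}.

\section{The deficit in the lifting inequality}\label{sec2}
We first collect some properties of $\Phi$. It is homogeneous of degree one, and
\begin{equation}\label{rep}
\Phi(a,b)=\int_{\min(a,b)}^{\max(a,b)}\frac{|a-t|}{t}\dd t .
\end{equation}
Consequently,
\begin{equation}\label{quad}
\frac{(a-b)^2}{2\max(a,b)}\le\Phi(a,b)\le\frac{(a-b)^2}{2\min(a,b)},\qquad
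\Phi(a+c,b+c)\le\Phi(a,b)\quad(c\ge0).
\end{equation}
Moreover,
\begin{equation}\label{sqrt}
(\sqrt a-\sqrt b)^2\le\Phi(a,b)\le\Big(2+\log_+\frac ab\Big)(\sqrt a-\sqrt b)^2 .
\end{equation}
The left inequality is $\log\sqrt{b/a}\le\sqrt{b/a}-1$. For the right one, write $\Phi(r^2,1)=\int_1^r4t\log t\dd t$ and use $|t\log t|\le(1+\log_+r)|t-1|$ for $t$ between $1$ and $r$.

Given a density $f$ and $F\in\cS(f)$, we always write $\nu=f\mu$ and $G=F/(f\otimes f)$. Then $G$ is symmetric and $\int G(x,y)\dd\nu(y)=1$ for all $x$. For measurable $\phi$ and $g>0$ set
\[
Q\phi(x)=\int\big(\phi(z)-\phi(x)\big)^2k(x,\mathrm dz),\qquad
E_\nu(g)=\iint\Phi\big(g(x),g(z)\big)\,k(x,\mathrm dz)\dd\nu(x).
\]
If $\int g\dd\nu=1$, put $\Ent_\nu(g)=\int\Phi(g,1)\dd\nu$. Then
\begin{equation}\label{HD}
\cH(F)=\int\Ent_\nu\big(G(\cdot,y)\big)\dd\nu(y),\qquad
\cD(F):=\int E_\nu\big(G(\cdot,y)\big)\dd\nu(y),
\end{equation}
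where the second formula defines the \emph{deficit} of $F$. The assumption on $k$ guarantees measurability and permits the use of Tonelli's theorem. We agree that $0\cdot\infty=0$.

\begin{lemma}\label{deficit}
For $F\in\cS(f)$ we have $i_{k\oplus k}(F)=2i_k(f)+2\cD(F)$.
\end{lemma}

\begin{proof}
Expanding the logarithm gives the identity
\begin{equation}\label{prod}
\Phi(au,bv)=u\,\Phi(a,b)+a\,\Phi(u,v)+(b-a)(v-u),
\end{equation}
a variant of which is used in \cite[Section 5]{MZ}. Take $a=f(x)$, $b=f(z)$, $u=G(x,y)$, $v=G(z,y)$, and integrate with respect to $\mathrm d\nu(y)$. The last term has integral zero, so
\[
\int\Phi\big(F(x,y),F(z,y)\big)\dd\mu(y)=\Phi\big(f(x),f(z)\big)+f(x)\int\Phi\big(G(x,y),G(z,y)\big)\dd\nu(y).
\]
Now integrate against $k(x,\mathrm dz)\dd\mu(x)$ and use the symmetry of $F$.
\end{proof}

The next lemma supplies test densities close to $f\otimes f$ and far from it.

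\begin{lemma}\label{test}
Let $f$ be a density.
\begin{itemize}
\item[(i)] Let $\phi$ be bounded with $\int\phi\dd\nu=0$. For small $t>0$, the function $G=1+t\,\phi\otimes\phi$ defines an element $F_t\in\cS(f)$, and
\[
\cH(F_t)=(1+O(t))\frac{t^2}2\Var_\nu(\phi)^2,\qquad
\cD(F_t)=(1+O(t))\frac{t^2}2\Var_\nu(\phi)\int Q\phi\dd\nu .
\]
\item[(ii)] Let $0<\psi\le T$ and $m=\int\psi\dd\nu$. Then
\[
G=1+\frac{(\psi-m)\otimes(\psi-m)}{2mT}
\]
defines an element $F\in\cS(f)$ with
\[
\cD(F)\le\frac{E_\nu(\psi)}{mT}\int(\psi-m)_+\dd\nu .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) follows from \eqref{quad}, since $G=1+O(t)$ uniformly.

For (ii), put $t=t(y)=(\psi(y)-m)/(2T)\in[-\frac m{2T},\frac12]$. Then $G(\cdot,y)=1-t+t\psi/m\ge\frac12$. If $t\ge0$, the last inequality in \eqref{quad} gives $E_\nu(G(\cdot,y))\le\frac tmE_\nu(\psi)$. If $t<0$, the quadratic bounds in \eqref{quad} give
\begin{align*}
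\Phi\big(G(x,y),G(z,y)\big)&\le\frac{t^2}{m^2}\big(\psi(x)-\psi(z)\big)^2\\
&\le\frac{2Tt^2}{m^2}\Phi\big(\psi(x),\psi(z)\big)\le\frac{|t|}m\Phi\big(\psi(x),\psi(z)\big).
\end{align*}
It remains to note that $\int|t|\dd\nu=T^{-1}\int(\psi-m)_+\dd\nu$.
\end{proof}

\section{Lifting property with optimal remainder}\label{sec3}
The constant in \eqref{main} measures the overlap of the jump rates at two different points.

\begin{definition}
For $x\ne x'$, let $a,a'$ be the Radon--Nikodym derivatives of $k(x,\cdot)$ and $k(x',\cdot)$ with respect to $\pi=k(x,\cdot)+k(x',\cdot)$. For $\beta\in(0,1)$ and $\beta'=1-\beta$, and with $0/0=0$, put
\[
\kappa_\beta(x,x')=\frac{k(x,\{x'\})}{\beta'}+\frac{k(x',\{x\})}{\beta}
+\int_{M\setminus\{x,x'\}}\frac{a\,a'}{\beta a+\beta'a'}\dd\pi .
\]
We define
\[
\kappa(k)=\sup_{N:\ \mu(N)=0}\ \inf\big\{\kappa_\beta(x,x'):\ x,x'\in M\setminus N,\ x\ne x',\ 0<\beta<1\big\}.
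\]
\end{definition}

For $A,B\ge0$, the minimum of $A(t-1)^2+Bt^2$ is $AB/(A+B)$, and it is attained at $t=A/(A+B)$. Applying this at every $z\notin\{x,x'\}$, we find for all measurable $\phi$ that
\begin{equation}\label{two}
\beta\,Q\phi(x)+\beta'\,Q\phi(x')\ge\beta\beta'\,\kappa_\beta(x,x')\big(\phi(x)-\phi(x')\big)^2 .
\end{equation}
Equality holds for the function $\phi_*:M\to[0,1]$ with $\phi_*(x)=1$, $\phi_*(x')=0$ and $\phi_*=\beta a/(\beta a+\beta'a')$ elsewhere.

Let $\ell(x)=\int\min\{1,\mathsf d(x,z)^2\}\,k(x,\mathrm dz)$. Optimality will be proved under the following condition.
\begin{itemize}
\item[(L)] There is a density $f_0$ with $i_k(f_0)<\infty$ and $\int\ell f_0\dd\mu<\infty$.
\end{itemize}
If $\mu$ is finite and $\ell\in L^1(\mu)$, a constant $f_0$ will do.

\begin{theorem}\label{thm1}
Let $M$, $\mu$ and $k$ be as in Subsection \ref{setting}.
\begin{itemize}
\item[(i)] For every density $f$ and every $F\in\cS(f)$,
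\[
i_{k\oplus k}(F)\ge2\,i_k(f)+2\,\kappa(k)\,\cH(F).
\]
\item[(ii)] If $M$ is separable and {\rm(L)} holds, then $\kappa(k)$ cannot be replaced by a larger number, even among densities with $i_{k\oplus k}(F)<\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
Part (ii) is proved in the appendix. For (i) we may assume $\kappa(k)>0$, by Lemma \ref{deficit}. Let $0<\lambda<\kappa(k)$, and choose a null set $N$ such that $\kappa_\beta(x,x')\ge\lambda$ for all distinct $x,x'\notin N$ and all $\beta$.

We first claim that, for every finite measure $\sigma\ll\mu$ and every bounded $\phi$ with $\int\phi\dd\sigma=0$,
\begin{equation}\label{poinc}
\int Q\phi\dd\sigma\ge\lambda\int\phi^2\dd\sigma .
\end{equation}
Let $x,x'\notin N$ with $u=\phi(x)>0$ and $v=-\phi(x')>0$. Taking $\beta=v/(u+v)$ in \eqref{two} yields
\[
v\,Q\phi(x)+u\,Q\phi(x')\ge\lambda\,(vu^2+uv^2).
\]
Integrate over $\{\phi>0\}\times\{\phi<0\}$ with respect to $\sigma\otimes\sigma$, and divide by $\int\phi_+\dd\sigma=\int\phi_-\dd\sigma$. This gives \eqref{poinc}. If the last two integrals vanish, the claim is trivial.

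To pass to entropy we use the representation
\begin{equation}\label{stieltjes}
\Phi(a,b)=\int_0^\infty t\,(a+t)\Big(\frac1{a+t}-\frac1{b+t}\Big)^2\dd t .
\end{equation}
It holds because the integrand equals $\frac a{b+t}-\frac a{a+t}+\frac{b(b-a)}{(b+t)^2}$. Let $g>0$ with $\int g\dd\nu=1$, and for $t>0$ set
\[
\sigma_t=(g+t)\,\nu,\qquad\phi_t=\frac1{g+t}-\frac1{1+t}.
\]
Then $\phi_t$ is bounded and $\int\phi_t\dd\sigma_t=0$. By \eqref{stieltjes}, \eqref{poinc} and \eqref{stieltjes} again,
\[
E_\nu(g)=\int_0^\infty t\int Q\phi_t\dd\sigma_t\dd t\ge\lambda\int_0^\infty t\int\phi_t^2\dd\sigma_t\dd t=\lambda\Ent_\nu(g).
\]
In view of \eqref{HD}, we obtain $\cD(F)\ge\lambda\cH(F)$. Let $\lambda\uparrow\kappa(k)$ and apply Lemma \ref{deficit}.
\end{proof}

\begin{remark}
Let $h(f)=\int f\log f$ and $H(F)=\iint F\log F$. On densities for which all four functionals are finite, part (i) says that $i_{k\oplus k}-\lambda H$ is a lifting of $i_k-\lambda h$ for every real $\lambda\le2\kappa(k)$. The case $\lambda=0$ is \cite[Theorem 2.1]{MZ}.
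\end{remark}

\begin{example}[Graphs]
Consider a finite simple graph with $n\ge2$ vertices, unit rates and counting measure. The optimal constant is
\[
\kappa=\min_{x\ne x'}\big(4\cdot\mathbf 1_{\{x\sim x'\}}+\#\{z:\ z\sim x,\ z\sim x'\}\big).
\]
It is positive exactly when the diameter is at most two, and it equals $n+2$ for the complete graph.
\end{example}

\begin{example}[Half-Laplacian on the circle]
Let $\mu$ be arc length on the unit circle in $\R^2$. The operator $-(-\Delta)^{1/2}$ has the kernel $\pi^{-1}|x-z|^{-2}\dd\mu(z)$. With $w=\beta'x+\beta x'$ we get
\[
\kappa_\beta(x,x')=\frac1{2\pi}\int\frac{\mathrm d\mu(z)}{1-w\cdot z}=\frac1{\sqrt{1-|w|^2}} .
\]
Hence $i_{k\oplus k}(F)\ge2i_k(f)+2\cH(F)$, and the factor in front of $\cH$ is optimal.
\end{example}

\section{Prescribed marginals and logarithmic Sobolev inequalities}\label{sec4}
Fix a density $f$. Let $\Lambda_k(f)$ be the supremum of all $\lambda\ge0$ such that $\cD(F)\ge\lambda\cH(F)$ for every $F\in\cS(f)$. If $i_k(f)<\infty$, this is the best constant in \eqref{main} for the marginal $f$. Let $\rho_k(f)$ be the supremum of all $\rho\ge0$ for which the modified logarithmic Sobolev inequality
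\[
E_\nu(g)\ge\rho\,\Ent_\nu(g),\qquad g>0,\quad\int g\dd\nu=1,
\]
holds. On a finite space this is the constant studied in \cite{HMS}.

\begin{theorem}\label{thm2}
Let $M$, $\mu$ and $k$ be as in Subsection \ref{setting}. For every density $f$,
\[
\rho_k(f)\le\Lambda_k(f)\le10^4\,\rho_k(f).
\]
\end{theorem}

\begin{proof}
The first inequality is immediate from \eqref{HD}. For the second, let $\lambda$ be finite with $0<\lambda\le\Lambda_k(f)$. Let $g>0$ satisfy $\int g\dd\nu=1$ and $E:=E_\nu(g)<\infty$. We must show that $X:=\Ent_\nu(g)\le10^4E/\lambda$. Assume first that $g$ is bounded, so that $X<\infty$.

By Lemma \ref{test} (i), $\lambda\Var_\nu(\phi)\le\int Q\phi\dd\nu$ for all bounded $\phi$. Also $\int(\sqrt g-1)^2\dd\nu\le2\Var_\nu(\sqrt g)$, because $0\le\int\sqrt g\dd\nu\le1$. Using both parts of \eqref{sqrt}, we obtain
\begin{equation}\label{low}
\int_{\{g<e^{24}\}}\Phi(g,1)\dd\nu\le52\Var_\nu(\sqrt g)\le\frac{52E}\lambda .
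\end{equation}

We treat the large values of $g$ by slicing, a device familiar from Sobolev inequalities \cite{BCLS}. Each slice gets its own symmetric density. For $j\ge0$ put
\begin{gather*}
S_j=\exp\big(8(4/3)^j\big),\qquad\psi_j=\min\{\max\{g,S_j\},S_j^4\},\qquad A_j=\{g\ge S_j^3\},\\
a_j=\int_{A_j}\psi_j\dd\nu,\qquad b_j=\int_{\{g>S_j\}}g\dd\nu .
\end{gather*}
Apply Lemma \ref{test} (ii) to $\psi_j$ with $T=S_j^4$. Here $S_j\le m\le S_j+1\le2S_j$, and hence the resulting density satisfies
\[
\cD(F)\le\frac{b_j\,E_\nu(\psi_j)}{mT}.
\]
On $A_j$ we have $\psi_j-m\ge\psi_j/2$. Thus, on $A_j\times A_j$,
\[
G\ge\frac{\psi_j\otimes\psi_j}{8mT}\ge\frac{S_j}{16},\qquad
\Phi(G,1)\ge G(\log G-1)\ge\tfrac12G\log S_j,
\]
since $1+\log16<4\le\frac12\log S_j$. It follows that $\cH(F)\ge a_j^2\log S_j/(16mT)$. The inequality $\cD(F)\ge\lambda\cH(F)$ now gives
\begin{equation}\label{slice}
\lambda\,a_j^2\log S_j\le16\,b_j\,E_\nu(\psi_j).
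\end{equation}

To sum these estimates we need two bounds. By \eqref{rep}, $\Phi(\psi_j(x),\psi_j(z))$ is at most the integral of $|g(x)-t|/t$ over those $t\in[S_j,S_j^4]$ which lie between $g(x)$ and $g(z)$. Since $(4/3)^5>4$, no $t$ belongs to more than five of these intervals. Therefore
\[
\sum_jE_\nu(\psi_j)\le5E .
\]
Next, summing a geometric series and using $\Phi(g,1)\ge\frac78g\log g$ for $g>e^8$, we find
\[
\sum_jb_j\log S_j\le4\int_{\{g>e^8\}}g\log g\dd\nu\le5X .
\]
The intervals $[S_j^3,S_j^4)$ partition $[e^{24},\infty)$. Hence \eqref{slice} and the Cauchy--Schwarz inequality yield
\begin{align*}
\int_{\{g\ge e^{24}\}}g\log g\dd\nu&\le4\sum_ja_j\log S_j\\
&\le\frac{16}{\sqrt\lambda}\sum_j\big(b_j\log S_j\big)^{1/2}E_\nu(\psi_j)^{1/2}\le80\sqrt{XE/\lambda}.
\end{align*}
Together with \eqref{low}, this shows $X\le52E/\lambda+80\sqrt{XE/\lambda}$, and so $X\le81^2E/\lambda\le10^4E/\lambda$.

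For unbounded $g$, let $g_n=\min\{g,n\}$. By homogeneity and \eqref{rep},
\[
\lambda\int\Phi\Big(g_n,\int g_n\dd\nu\Big)\dd\nu\le10^4E_\nu(g_n)\le10^4E .
\]
Fatou's lemma completes the proof.
\end{proof}

\section{Stability for the fractional Fisher information}\label{sec5}
Let now $M=\R^d$ with Lebesgue measure, $s\in(0,1)$ and $p=d+2s$. Let $k_s(x,\mathrm dz)=c(d,s)|x-z|^{-p}\dd z$ be the kernel of $-(-\Delta)^s$, and write $i_s=i_{k_s}$. Here $\kappa_{1/2}(x,x')$ is a finite multiple of $|x-x'|^{-2s}$, so $\kappa(k_s)=0$. Indeed, dilating $F$ by a factor $R$ preserves $\cH$ and multiplies $\cD$ by $R^{-2s}$.

We fix the scale by a moment. For $q>0$ and $\delta>0$ define
\[
\Omega_q(\delta)=\sup\Big\{\cH(F):\ F\in\cS(f),\ \ i_s(f)<\infty,\ \ \int|x|^qf\dd x\le1,\ \ \cD(F)\le\delta\Big\},
\]
where both $f$ and $F$ vary. In this section, $c$ and $C$ denote positive constants depending only on $d$, $s$ and $q$.

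\begin{theorem}\label{thm3}
Let $s\in(0,1)$, $q>0$ and $\theta=\frac dp+\frac{2s}q$.
\begin{itemize}
\item[(i)] If $q>p$, then $c\,\delta\le\Omega_q(\delta)\le C\delta$ for $0<\delta\le1$.
\item[(ii)] If $q\le p$, then $c\,\delta^{1/\theta}\log\frac e\delta\le\Omega_q(\delta)\le C\delta^{1/\theta}\log\frac e\delta$ for $0<\delta\le1$.
\item[(iii)] In both cases, $\big|\Omega_q(\delta)-\frac d{2s}\log\delta\big|\le C$ for $\delta\ge1$.
\end{itemize}
\end{theorem}

\begin{proof}
Write $\jb x=1+|x|$ and $L(x)=\log(e\jb x)$. Let $\eta$ be the probability density proportional to $\jb x^{-p-q}$. In the first two steps, $F$ is any density admitted in the definition of $\Omega_q(\delta)$.

\emph{Step 1: upper bounds in {\rm(i)} and {\rm(ii)}.}
Let $g>0$ with $\int g\dd\nu=1$ and $E:=E_\nu(g)\in(0,\infty)$. Put $\phi=\sqrt g$ and $w=1+Q\phi/E$. By \eqref{sqrt}, $\int w\dd\nu\le2$. Hence there is a point $x_1$ with $w(x_1)+g(x_1)+|x_1|^q\le4$. The function $u=\phi-\phi(x_1)$ then satisfies
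\begin{equation}\label{u}
u^2\le g+4,\qquad\int u(z)^2\jb z^{-p}\dd z\le C\,Q\phi(x_1)\le CE .
\end{equation}
Average the inequality $u(x)^2\le2(u(x)-u(z))^2+2u(z)^2$ over $z\in B_r(x)$, where $r\le\jb x$. This gives
\[
u(x)^2\le CE\big(r^{2s}w(x)+r^{-d}\jb x^p\big).
\]
We optimize the radius, as in the nonlinear lower bounds of Constantin and Vicol \cite{CV}. The choice $r=\jb x\,w(x)^{-1/p}$ yields
\begin{equation}\label{point}
u(x)^2\le CE\,\jb x^{2s}\,w(x)^{d/p}\qquad\text{for a.e. }x .
\end{equation}

For every $b>0$,
\begin{equation}\label{var}
\int\Phi(g,b)\dd\nu=\Ent_\nu(g)+\Phi(1,b)\ge\Ent_\nu(g).
\end{equation}
Take $\sqrt b=\phi(x_1)+\sqrt E$, so that $\sqrt{g/b}\le1+|u|/\sqrt E$. By \eqref{sqrt} and \eqref{point},
\[
\Phi(g,b)\le C(u^2+E)(L+\log w).
\]
Where $w\ge\jb x^{2p}$, the right-hand side is at most $CEw^{(d+s)/p}(1+\log w)\le CEw$, again by \eqref{point}. Elsewhere it is at most $C(u^2+E)L$. Since $\int L\dd\nu\le C$, we arrive at
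\[
\Ent_\nu(g)\le CE+C\int u^2L\dd\nu .
\]
Let $R\ge1$. On $\{\jb x\le R\}$ we use \eqref{point} and H\"older's inequality with exponents $p/(2s)$ and $p/d$. On the complement we use $u^2\le g+4$. The result is
\begin{gather*}
\Ent_\nu(g)\le C(1+K_R)E_\nu(g)+C\int_{\{\jb x>R\}}(g+1)L\dd\nu,\\
K_R:=\Big(\int_{\{\jb x\le R\}}\jb x^pL^{p/(2s)}\dd\nu\Big)^{2s/p}.
\end{gather*}
This also holds if $E_\nu(g)=\infty$, and if $E_\nu(g)=0$, since then $g=1$ a.e. Insert $g=G(\cdot,y)$ and integrate with respect to $\mathrm d\nu(y)$. By \eqref{HD} and the moment bound,
\[
\cH(F)\le C(1+K_R)\,\delta+CR^{-q}\log(eR).
\]
If $q>p$, then $K_R\le C$, and we let $R\to\infty$. If $q\le p$, then
\[
K_R\le CR^{2s(p-q)/p}\log(eR)=CR^{q(\theta-1)}\log(eR),
\]
and we take $R=\delta^{-1/(q\theta)}$. This proves both upper bounds.

\emph{Step 2: upper bound in {\rm(iii)}.}
We use the mixture bound for mutual information from Bayesian statistics, cf.\ \cite{HO}. Let $P_x=G(x,\cdot)\,\nu$, and let $D(\cdot\|\cdot)$ denote relative entropy. Then
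\[
\cD(F)=\iint D(P_x\|P_z)\,k_s(x,\mathrm dz)\dd\nu(x).
\]
Put $\bar P=\int P_z\,\eta(z)\dd z$. Applying \eqref{var} with $g=G(\cdot,y)$ and $b=\frac{\mathrm d\bar P}{\mathrm d\nu}(y)$ gives $\cH(F)\le\int D(P_x\|\bar P)\dd\nu(x)$. For $r\le1$, the measure $\bar P$ dominates $c\,r^d\eta(x)$ times the average of $P_z$ over $z\in B_r(x)$. By the convexity of relative entropy,
\[
D(P_x\|\bar P)\le-\log\big(c\,r^d\eta(x)\big)+\frac1{|B_r|}\int_{B_r(x)}D(P_x\|P_z)\dd z .
\]
Integration yields $\cH(F)\le C+d\log(1/r)+Cr^{2s}\delta$. Choose $r=\delta^{-1/(2s)}$.

\emph{Step 3: an estimate for test functions.}
Suppose that $g>0$ and $r>0$ satisfy
\begin{equation}\label{incr}
|\log g(x+h)-\log g(x)|\le2(p+q)\log(1+|h|/r),\qquad x,h\in\R^d .
\end{equation}
For $|h|\le r$, \eqref{quad} gives $\Phi(g(x),g(x+h))\le Cg(x)|h|^2/r^2$. For $|h|>r$ we have $\Phi(g(x),g(x+h))\le g(x+h)+Cg(x)\log(1+|h|/r)$. Therefore
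\begin{equation}\label{testest}
\int\Phi\big(g(x),g(z)\big)\,k_s(x,\mathrm dz)\le Cr^{-2s}g(x)+C\int_{\{|h|>r\}}\frac{g(x+h)}{|h|^p}\dd h .
\end{equation}
In particular $i_s(g)\le Cr^{-2s}\int g\dd x$. This applies to $\eta_r=r^{-d}\eta(\cdot/r)$ and to finite mixtures of its translates.

The function $\psi=\jb{\cdot/r}^{-p}$ also satisfies \eqref{incr}. Splitting the convolution according to which argument is larger shows that $\jb\cdot^{-p}*\jb\cdot^{-p}\le C\jb\cdot^{-p}$. So for $g=\psi$ the last term in \eqref{testest} is at most $Cr^{-2s}\psi(x)$, and for every $\nu$ we get
\begin{equation}\label{psi}
E_\nu(\psi)\le Cr^{-2s}\int\psi\dd\nu .
\end{equation}

\emph{Step 4: lower bounds.}
Fix $\tau$ such that $f=\eta_\tau$ satisfies the moment bound. Fix a nonconstant bounded Lipschitz function $\phi$ with $\int\phi f=0$. Lemma \ref{test} (i) with $t=c\sqrt\delta$ shows that $\Omega_q(\delta)\ge c\,\delta$ for $\delta\le1$. This proves (i), and reduces (ii) to small $\delta$.

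For (ii), let $\varepsilon>0$ be small, $r=\varepsilon^{1/p}$, $\psi=\jb{\cdot/r}^{-p}$ and $A=\{\psi>\frac12\}$. With a unit vector $e_1$, take
\[
f=(1-\varepsilon)\,\eta_\tau(\cdot-e_1)+\varepsilon\,\eta_\tau .
\]
Then $i_s(f)<\infty$ by Step 3. Since $\psi(0)=1$ and $\psi(e_1)<\varepsilon$, we can choose $\tau$ so small that
\[
m=\int\psi\dd\nu\le2\varepsilon,\qquad\nu(A)\ge\frac\varepsilon2,\qquad\int|x-e_1|^q\dd\nu\le2\varepsilon .
\]
Let $F$ be given by Lemma \ref{test} (ii) with $T=1$. By \eqref{psi}, $\cD(F)\le E_\nu(\psi)\le C\varepsilon^{d/p}$. On $A\times A$ we have $G\ge1/(64\varepsilon)$, so $\cH(F)\ge c\,\varepsilon\log(1/\varepsilon)$. Now move $e_1$ to the origin and dilate by the factor $(2\varepsilon)^{-1/q}$. The new density satisfies the moment bound and has deficit at most $C\varepsilon^\theta$. Thus $\Omega_q(C\varepsilon^\theta)\ge c\,\varepsilon\log(1/\varepsilon)$, which proves (ii).

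For (iii), let $r\le1$ and
\[
F(x,y)=\eta\Big(\frac{x+y}2\Big)\,\eta_r(x-y).
\]
Each $F(\cdot,y)$ satisfies \eqref{incr}, so $i_s(f)+\cD(F)\le Cr^{-2s}$ by Lemma \ref{deficit}. Moreover, $f\le\eta(0)$ and $\int|x|^qf\dd x\le C$. Hence
\[
\cH(F)\ge\iint F\log F\dd x\dd y-2\log\eta(0)\ge d\log(1/r)-C .
\]
After a fixed dilation we obtain $\Omega_q(Cr^{-2s})\ge d\log(1/r)-C$. Since $\Omega_q\ge0$, this proves (iii).
\end{proof}

\begin{remark}
In kinetic theory one controls the energy, that is, $q=2$. For $d\ge2$ case (ii) applies, with $\theta=s+\frac d{d+2s}$. The upper bound in (iii) is a nonlocal analogue of Efroimovich's inequality \cite{Efr}.
\end{remark}

\section{Lifting in the setting of $\Gamma$-calculus}\label{sec6}
Let $(P_t)$ be a strongly continuous symmetric Markov semigroup on $L^2(\mu)$ over a $\sigma$-finite measure space, given by kernels $p_t(x,\mathrm dz)$, and let $L$ be its generator. By the spectral theorem, its Dirichlet form is
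\[
\cE(u)=\sup_{t>0}\cE_t(u)\in[0,\infty],\qquad\cE_t(u)=t^{-1}(u-P_tu,u)_{L^2(\mu)} .
\]
Put $i_L(f)=4\cE(\sqrt f)$, and define $i_{L\oplus L}$ from $i_L$ as in Subsection \ref{setting}. Consider a full Markov triple \cite{BGL}, and densities for which $\sqrt f$ and almost all sections of $\sqrt F$ lie in the form domain. The diffusion property then gives $i_L(f)=\int\Gamma^L(f)/f$ and $i_{L\oplus L}(F)=\iint\Gamma^{L\oplus L}(F)/F$.

Whether these functionals satisfy the lifting inequality is left open in \cite[Section 3]{MZ}, where the Laguerre and Jacobi cases are verified. The argument behind the Hoffmann-Ostenhof inequality \cite{HH} (compare also \cite{Rou}) gives the general case.

\begin{proposition}
For every such semigroup, $i_{L\oplus L}$ is a lifting of $i_L$.
\end{proposition}

\begin{proof}
The identity on products follows from the homogeneity of $i_L$. Let $F\in\cS(f)$ and $u_y=\sqrt{F(\cdot,y)}$. The Cauchy--Schwarz inequality gives $\int u_y(x)u_y(z)\dd\mu(y)\le\sqrt{f(x)f(z)}$. Integrate against $p_t(x,\mathrm dz)\dd\mu(x)$ and use $\int\|u_y\|_2^2\dd\mu(y)=\|\sqrt f\|_2^2=1$. This yields
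\[
\cE_t(\sqrt f)\le\int\cE_t(u_y)\dd\mu(y)\le\int\cE(u_y)\dd\mu(y)=\tfrac18\,i_{L\oplus L}(F).
\]
Take the supremum over $t$.
\end{proof}

\section{Appendix}
\subsection{Proof of Theorem \ref{thm1} (ii)}
Let $\lambda\in(0,\infty)$ be such that $\cD(F)\ge\lambda\cH(F)$ whenever $i_{k\oplus k}(F)<\infty$. We show that $\lambda\le\kappa(k)$. Put $\nu_0=f_0\mu$. We shall use twice that bounded Lipschitz functions are dense in $L^2$ of any finite Borel measure on a metric space.

\emph{Step 1: a Poincar\'e inequality for all bounded weights.}
Let $w$ be Lipschitz, bounded, and bounded below by a positive constant. From $|b-a|\le(\sqrt b-\sqrt a)^2+2\sqrt a\,|\sqrt b-\sqrt a|$ and \eqref{sqrt} we get
\[
|(b-a)(v-u)|\le(1+|v-u|)\,\Phi(a,b)+a(v-u)^2 .
\]
Together with \eqref{prod} and \eqref{quad}, this shows that $i_k(wf_0)\le C_w\big(i_k(f_0)+\int\ell\dd\nu_0\big)<\infty$. If $\phi$ is bounded and Lipschitz, then $Q\phi\le C_\phi\ell$. Hence, after normalizing $wf_0$ and centering $\phi$, the densities $F_t$ of Lemma \ref{test} (i) satisfy $i_{k\oplus k}(F_t)<\infty$. Letting $t\to0$, we obtain
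\begin{equation}\label{A1}
\lambda\Var_\nu(\phi)\le\int Q\phi\dd\nu,\qquad\nu=\frac{w\,\nu_0}{\int w\dd\nu_0}.
\end{equation}
Every bounded measurable $w\ge0$ is the $\nu_0$-a.e.\ limit of a uniformly bounded sequence of weights as above. By dominated convergence, \eqref{A1} holds for all such $w$ with $\int w\dd\nu_0>0$.

\emph{Step 2: concentration on two points.}
Let $(x_i)$ be dense in $M$. Let $\cC$ be the countable family of functions
\[
\min\Big\{n,\ \min_{i\le j}\big(r_i+n\,\mathsf d(\cdot,x_i)\big)\Big\},\qquad n,j\in\mathbb N,\quad r_i\in\mathbb Q,\ r_i\ge0 .
\]
Let $N$ consist of all $x$ such that $\ell(x)=\infty$, or such that, for some $\phi\in\cC$, the point $(\phi(x),Q\phi(x))$ lies outside the support of the law of $(\phi,Q\phi)$ under $\nu_0$. Then $\mu(N)=0$.

Fix distinct $x,x'\notin N$ and $\beta\in(0,1)$. For $\phi\in\cC$ and $\varepsilon>0$, let $A$ and $A'$ be the sets on which $(\phi,Q\phi)$ is within $\varepsilon$ of its value at $x$ and at $x'$, respectively. Both have positive measure. Use \eqref{A1} with $\nu=\beta\nu_0(\cdot\,|A)+\beta'\nu_0(\cdot\,|A')$ and let $\varepsilon\to0$. This gives
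\begin{equation}\label{A2}
\lambda\beta\beta'\big(\phi(x)-\phi(x')\big)^2\le\beta\,Q\phi(x)+\beta'\,Q\phi(x').
\end{equation}
Any $n$-Lipschitz $\phi:M\to[0,1]$ is a pointwise limit of members of $\cC$ with the same $n$: choose $|r_i-\phi(x_i)|\le1/j$ and let $j\to\infty$. Since $\ell(x)$ and $\ell(x')$ are finite, dominated convergence extends \eqref{A2} to all Lipschitz $\phi:M\to[0,1]$.

\emph{Step 3: approximation of the minimizer.}
Let $\phi_*$ be the extremal function in \eqref{two}, and let $0<r<\mathsf d(x,x')/4$. Define $\phi_r$ to be $1$ on $B_{2r}(x)$, $0$ on $B_{2r}(x')$, and $\phi_*$ elsewhere. Choose a Lipschitz function $\chi$ with $\mathbf 1_{B_r(x)}\le\chi\le\mathbf 1_{B_{2r}(x)}$, and $\chi'$ likewise for $x'$.

The measure $k(x,\cdot)+k(x',\cdot)$ is finite on the complement of $B_r(x)\cup B_r(x')$. Take Lipschitz functions $\psi_n:M\to[0,1]$ converging to $\phi_r$ in $L^2$ of this finite measure. The Lipschitz functions
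\[
\chi+(1-\chi-\chi')\psi_n=\phi_r+(1-\chi-\chi')(\psi_n-\phi_r)
\]
take values in $[0,1]$, agree with $\phi_r$ on the two balls of radius $r$, and converge to $\phi_r$ in the same sense. Therefore \eqref{A2} holds for $\phi_r$.

Finally,
\[
Q\phi_r(x)\le Q\phi_*(x)+k\big(x,B_{2r}(x')\setminus\{x'\}\big),
\]
and the last term tends to zero with $r$, because $\ell(x)<\infty$. The same holds with $x$ and $x'$ interchanged. Hence \eqref{A2} holds for $\phi_*$, which means $\lambda\le\kappa_\beta(x,x')$. As $x,x'\notin N$ and $\beta$ were arbitrary, $\lambda\le\kappa(k)$. \qed

\begin{thebibliography}{99}
\footnotesize
\bibitem{BCLS} D. Bakry, T. Coulhon, M. Ledoux, L. Saloff-Coste, Sobolev inequalities in disguise, \emph{Indiana Univ. Math. J.} 44 (1995), 1033--1074.
\bibitem{BGL} D. Bakry, I. Gentil, M. Ledoux, \emph{Analysis and Geometry of Markov Diffusion Operators}, Springer, 2014.
\bibitem{Car} E. A. Carlen, Superadditivity of Fisher's information and logarithmic Sobolev inequalities, \emph{J. Funct. Anal.} 101 (1991), 194--211.
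\bibitem{CW} X. Chen, J. Wang, Weighted Poincar\'e inequalities for nonlocal Dirichlet forms, arXiv:1207.7140.
\bibitem{CRS} M.-D. Choi, M. B. Ruskai, E. Seneta, Equivalence of certain entropy contraction coefficients, \emph{Linear Algebra Appl.} 208/209 (1994), 29--36.
\bibitem{CV} P. Constantin, V. Vicol, Nonlinear maximum principles for dissipative linear nonlocal operators and applications, \emph{Geom. Funct. Anal.} 22 (2012), 1289--1321.
\bibitem{Efr} S. Yu. Efroimovich, Information contained in a sequence of observations, \emph{Probl. Peredachi Inf.} 15 (1979).
\bibitem{GS} N. Guillen, L. Silvestre, The Landau equation and Fisher information, arXiv:2507.05167.
\bibitem{HO} D. Haussler, M. Opper, Mutual information, metric entropy and cumulative relative entropy risk, \emph{Ann. Statist.} 25 (1997), 2451--2492.
\bibitem{HMS} B. Hilder, P. van Meurs, U. Sharma, Non-equilibrium functional inequalities for finite Markov chains, arXiv:2602.17579.
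\bibitem{HH} M. Hoffmann-Ostenhof, T. Hoffmann-Ostenhof, ``Schr\"odinger inequalities'' and asymptotic behavior of the electron density of atoms and molecules, \emph{Phys. Rev. A} 16 (1977), 1782--1785.
\bibitem{LMW} J. Liang, S. Mitra, A. Wibisono, Characterizing dependence of samples along the Langevin dynamics and algorithms via contraction of $\Phi$-mutual information, arXiv:2402.17067.
\bibitem{MZ} F. Merz, R. Zacher, Nonlocal Fisher information: lifting, local limit, and the Blachman-Stam inequality, arXiv:2603.22079.
\bibitem{MRS} C. Mouhot, E. Russ, Y. Sire, Fractional Poincar\'e inequalities for general measures, \emph{J. Math. Pures Appl.} 95 (2011), 72--84.
\bibitem{OP} O. Ordentlich, Y. Polyanskiy, Strong data processing constant is achieved by binary inputs, arXiv:2010.01987.
\bibitem{PW} Y. Polyanskiy, Y. Wu, Strong data-processing inequalities for channels and Bayesian networks, in \emph{Convexity and Concentration}, Springer, 2017, 211--249.
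\bibitem{Rou} N. Rougerie, On two properties of the Fisher information, arXiv:1912.03150.
\bibitem{Sal} S. Salem, Propagation of chaos for fractional Keller Segel equations in diffusion dominated and fair competition cases, \emph{J. Math. Pures Appl.} 132 (2019), 79--132.
\bibitem{WW} F.-Y. Wang, J. Wang, Functional inequalities for stable-like Dirichlet forms, arXiv:1205.4508.
\bibitem{WJ} A. Wibisono, V. Jog, Convexity of mutual information along the heat flow, arXiv:1801.06968.
\end{thebibliography}

\end{document}
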